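\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\x}{\tup{x}}
\newcommand{\y}{\tup{y}}
\newcommand{\X}{\tup{X}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\onto}{\twoheadrightarrow}
\newcommand{\Pat}{\mathcal{P}}
\newcommand{\Unr}{\mathcal{U}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\GLS}{\exists\mathbf{Pos}+\forall\mathbf{G}^{\mathrm{bool}}}
\newcommand{\inst}{\operatorname{inst}}

\title{A Finite Preservation Theorem for Homomorphic Covers,\\
and Na\"ive Evaluation in Open and Closed Worlds}
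\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Na\"ive evaluation answers a query over an incomplete database by treating nulls as ordinary values. In the open world, Rossman's homomorphism preservation theorem identifies the Boolean first-order queries for which this yields the certain answers. For the Closed Powerset semantics (PCWA) and its open-closed extension OCWA*, which are governed by homomorphic covers, only a sufficient syntactic condition was known. We prove a preservation theorem for covers on finite instances: a constant-free first-order formula is preserved under covers if and only if it is equivalent to a positive Boolean combination of existential positive formulas and formulas $\forall\y(R(\y)\to\theta)$, where $\y$ lists distinct variables and $\theta$ is existential positive. The equivalent formula is computable. This gives a complete language for na\"ive evaluation of constant-free first-order queries under PCWA, and equivalently under OCWA* for all annotations. In particular, the language proposed by Gheerbrant, Libkin and Sirangelo is complete for Boolean queries, though not for queries with answer variables. We also show that arbitrary Boolean combinations of the same formulas capture the constant-free first-order queries whose na\"ive answers depend only on the multicore of an instance.
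\end{abstract}

\section{Introduction}

\paragraph*{Incomplete Databases}
The target of a data exchange usually contains nulls, and so stands for many complete databases~\cite{FKMP}. Which ones it stands for depends on the semantics. The open world assumption (OWA) permits arbitrary additional atoms, and the closed world assumption (CWA) permits none~\cite{IL}. Between them lies the Closed Powerset semantics (PCWA), in which nulls may be instantiated several times and the results united~\cite{GLS}. Forssell, Kharlamov and Thorstensen~\cite{FKT} combined PCWA and the annotated instances of Libkin and Sirangelo~\cite{LS} into one semantics, OCWA*. Both PCWA and OCWA* are described by \emph{homomorphic covers}: families of homomorphisms that together hit every atom of their target.

\paragraph*{Problems for Query Answering}
One reason to materialize a small target instance is to run queries on it directly, with nulls treated as ordinary values. This is called na\"ive evaluation. Each semantics raises three questions about first-order logic:
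\begin{itemize}
\item \textbf{[Na\"ive Evaluation:]} for which queries does it return the certain answers?
\item \textbf{[Invariance:]} for which queries is the result the same on all semantically equivalent instances?
\item \textbf{[Definability:]} which sentences describe sets of databases that can be represented by a family of incomplete instances?
\end{itemize}
The second question has particular force for PCWA. An instance may have several non-isomorphic minimal equivalents, and the canonical object is a finite set of subinstances, the \emph{multicore}~\cite{FKT}.

\paragraph*{What Has Been Known So Far}
Gheerbrant, Libkin and Sirangelo~\cite{GLS} showed that na\"ive evaluation is correct exactly when the query has a preservation property determined by the semantics. To turn such a property into a query language one needs a preservation theorem on finite structures. These are scarce: the \L o\'s--Tarski and Lyndon theorems fail in the finite~\cite{Tait,AG}, as do several others~\cite{BCY}. The main exception is Rossman's theorem~\cite{Ros08}. It implies that under OWA na\"ive evaluation works for a Boolean first-order query only if it is equivalent to a union of conjunctive queries. Likewise, the sentences that depend only on the core are the Boolean combinations of conjunctive queries~\cite{CDKW}.

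For PCWA, na\"ive evaluation is known to work for the class $\GLS$ of existential positive queries with Boolean universal guards~\cite{GLS}, and evaluation of this class on multicores is considered in~\cite{FKT}. To our knowledge no converse was known, and the invariant queries had not been characterized.

\paragraph*{Our Approach to Preservation under Covers}
Rossman's theorem does not apply directly, since a query preserved under covers need not be preserved under homomorphisms. Moreover, whenever a construction adds an atom to an instance, it has to cover that atom by a further image of the instance, and this process does not terminate.

We let the process run forever, which produces a tree of copies of a finite structure $C$. Using Otto's acyclic groups~\cite{Otto12} and Herwig's extension theorem~\cite{Herwig}, we show that such trees, and suitable surjections between them, have finite approximations. The truth of the query in the tree is a first-order property of $C$. From it we obtain a property that is preserved under \emph{ordinary} homomorphisms, and the equi-rank form of Rossman's theorem~\cite{Ros25} then allows us to replace any instance by an unravelling of bounded width. On unravellings, compactness is available.

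The contributions, all for constant-free first-order queries over finite instances, are:
\begin{itemize}
\item An effective preservation theorem for covers, and an effective characterization of invariance under mutual covers (Theorem~\ref{thm:main}).
\item A complete language $\Cov$ for na\"ive evaluation under PCWA, or under OCWA* for all annotations. For Boolean queries it is equivalent to $\GLS$, and in general it is strictly stronger (Theorem~\ref{thm:naive}, Example~\ref{ex:division}).
\item A characterization of the queries determined by the multicore, and a procedure for evaluating them on its members (Theorem~\ref{thm:multicore}).
\item A characterization of the sentences whose non-empty models are represented by constant-free instances with a given bound on the number of closed nulls (Theorem~\ref{thm:closed}).
\end{itemize}

Section~\ref{sec:prelims} has the preliminaries and Section~\ref{sec:language} states the main theorem. Sections~\ref{sec:patterns}--\ref{sec:preservation} prove it. Section~\ref{sec:applications} derives the results on incomplete databases.

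\section{Preliminaries}\label{sec:prelims}

Tuples are written in boldface. We write $M\equiv_q M'$ if two structures agree on all sentences of quantifier rank at most $q$, and $\varphi(M)$ for the truth value of a sentence $\varphi$ in $M$. Structures may be empty. \emph{Existential positive} formulas are built from atoms, equalities, $\top$ and $\bot$ by $\wedge$, $\vee$ and $\exists$. For standard model theory see~\cite{CK}.

\subsection{Instances and Covers}

Fix a finite schema whose arities lie between $1$ and $w$. An \emph{instance} is a finite set of atoms whose values are constants or nulls. It is \emph{complete} if it has no nulls. A value is \emph{active} if it occurs in an atom.

A \emph{pointed instance} $(A,\tup a)$ is an instance with a tuple of distinguished values. Its domain, over which quantifiers range, consists of the active and the distinguished values. A \emph{pointed homomorphism} $(A,\tup a)\to(B,\tup b)$ is a function between the domains that sends atoms to atoms and $\tup a$ to $\tup b$. It makes no distinction between constants and nulls. We say that $(A,\tup a)$ \emph{covers} $(B,\tup b)$ if there is a non-empty set of pointed homomorphisms such that each atom of $B$ is the image of an atom of $A$ under one of them.

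\subsection{Semantics and Queries}

A \emph{valuation} fixes constants and replaces nulls by constants. An \emph{annotated instance} $A[\X]$ is an instance with a list $\X$ of \emph{closed} nulls. Under OCWA* it represents the set $\sem{A[\X]}$ of all unions $h_1(A)\cup\dots\cup h_m(A)$, where $m\geq1$ and the $h_i$ are valuations that agree on $\X$. PCWA is the case in which $\X$ is empty. Two instances are PCWA-equivalent exactly when each covers the other by homomorphisms that fix constants~\cite{GLS}.

The multicore $\varpi(A)$ of a non-empty instance is a finite set of retracts of $A$ whose homomorphic images in $A$ together contain every atom of $A$. Two instances are PCWA-equivalent exactly when their multicores agree up to renaming of nulls~\cite{FKT}.

A \emph{query} is a first-order formula $Q(\x)$ without constants, and $Q(A)$ is the set of active tuples satisfying it. Its \emph{na\"ive answers} are the tuples of constants in $Q(A)$. Its \emph{certain answers} are the tuples that lie in $Q(I)$ for all $I\in\sem{A[\X]}$. Na\"ive evaluation \emph{works} for $Q$ if the two sets agree on every instance of the semantics.

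\subsection{Three Known Results}

\begin{theorem}[Rossman~\cite{Ros25}]\label{thm:rossman}
Over any finite relational signature, a sentence of quantifier rank $r$ that is preserved under homomorphisms between finite structures is equivalent, on finite structures, to an existential positive sentence of quantifier rank at most $r$.
\end{theorem}

What matters below is that the bound does not depend on the signature.

\begin{theorem}[Herwig~\cite{Herwig}]\label{thm:herwig}
Every finite structure $W$ over a finite relational signature is an induced substructure of a finite structure $V$ such that every isomorphism between substructures of $W$ extends to an automorphism of $V$.
\end{theorem}

In a group $G$ generated by $E$, let $G[\alpha]$ be the subgroup generated by $\alpha\subseteq E$. By a \emph{coset} we mean a set $gG[\alpha]$.

\begin{theorem}[Otto~\cite{Otto12}; see also {\cite[Sections 3--5]{Otto18}}]\label{thm:otto}
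Let $E$ be a set of involutions of a finite set $\Omega$, and let $N\geq3$. There is a finite group $G$ with involutive generators indexed by $E$, acting on $\Omega$ from the right with each generator acting as its index, such that:
\begin{enumerate}
\item[(G1)] $G[\alpha]\cap G[\alpha']=G[\alpha\cap\alpha']$ for all $\alpha,\alpha'\subseteq E$;
\item[(G2)] for $3\leq m\leq N$ there are no cosets $(c_i)_{i\in\mathbb Z_m}$ with $c_i\cap c_{i+1}\neq\emptyset$ and $c_{i-1}\cap c_i\cap c_{i+1}=\emptyset$ for all $i$.
\end{enumerate}
\end{theorem}

In Otto's terminology, $G$ is $N$-acyclic and compatible with the given involutions. Condition (G1) is the absence of coset cycles of length $2$, and (G2) the absence of longer ones.

\section{Our Language: Basic Formulas}\label{sec:language}

\begin{definition}
A \emph{basic formula} in the variables $\x$ is either an existential positive formula $\theta(\x)$, or a formula
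\[
\forall\y\,\bigl(R(\y)\to\theta(\x,\y)\bigr),
\]
where $\theta$ is existential positive and $\y$ lists distinct variables not in $\x$.
\end{definition}

A formula $\varphi(\x)$ is \emph{preserved under covers} if its truth passes from a pointed instance to every pointed instance that it covers. It is \emph{cover-invariant} if it agrees on any two pointed instances that cover each other. Both notions concern finite instances only.

\begin{theorem}\label{thm:main}
Let $\varphi(\x)$ be a first-order formula without constants. On finite pointed instances:
\begin{enumerate}
\item $\varphi$ is preserved under covers if and only if it is equivalent to a positive Boolean combination of basic formulas;
\item $\varphi$ is cover-invariant if and only if it is equivalent to a Boolean combination of basic formulas.
\end{enumerate}
In each case an algorithm computes the combination from any $\varphi$ that has the property.
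\end{theorem}

The implications from right to left hold because basic formulas are preserved under covers. Indeed, a cover contains a pointed homomorphism, and this preserves existential positive formulas. Also, every atom $R(\tup d)$ of $B$ is the image of an atom $R(\tup c)$ of $A$ under a pointed homomorphism, which carries $\theta(\tup a,\tup c)$ to $\theta(\tup b,\tup d)$.

For the converses we move the $n=|\x|$ distinguished values into the signature. Let $\tau$ have a symbol $R_p$ for each relation $R$ and each partial function $p$ from the positions of $R$ to $\{1,\dots,n\}$. Its arity is the number of positions on which $p$ is undefined. Let $\tau$ also have nullary symbols $\mathit{Eq}_{ij}$ for $i,j\leq n$.

Let $M$ be a $\tau$-structure, possibly infinite. We call its elements \emph{points}. Define $M^\flat$ by adding distinguished elements $a_1,\dots,a_n$, identified according to the equivalence relation generated by the true $\mathit{Eq}_{ij}$, and turning each tuple of $R_p$ into an $R$-atom by filling in the $a_i$ as $p$ prescribes. These are the \emph{atoms of $M$}. Deleting the inactive points gives a possibly infinite pointed instance $\inst(M)$, and up to isomorphism all pointed instances arise in this way. Each formula $\psi(\x)$ translates effectively into a $\tau$-sentence that holds in $M$ exactly when $\psi$ holds in $\inst(M)$. We denote the translation by the same letter.

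A \emph{map} $M\to M'$ is a homomorphism $M^\flat\to M'^\flat$ that respects the distinguished elements. It may send points to distinguished elements. We write $M\onto M'$ if some map hits every atom of $M'$. In that case $\inst(M)$ covers $\inst(M')$. In the disjoint union $M\sqcup M'$ a nullary symbol is true if it is true in either part, and $M^m$ is the disjoint union of $m$ copies of $M$. Disjoint unions respect $\equiv_q$.

\emph{Until the end of Section~\ref{sec:preservation}, $\varphi$ is a fixed cover-invariant formula and $q$ is the quantifier rank of its translation.} This includes every formula preserved under covers. Clearly $\varphi(M^m)=\varphi(M)$ for finite $M$ and $1\leq m<\omega$. The next lemma lets us use invariance without constructing covers in both directions.

\begin{lemma}\label{lem:alternation}
If $Z_3\onto Z_2\onto Z_1\onto Z_0$ are finite, $Z_0\equiv_q Z_2$ and $Z_1\equiv_q Z_3$, then $\varphi(Z_0)=\varphi(Z_1)$.
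\end{lemma}
\begin{proof}
The instances of $Z_0\sqcup Z_1\sqcup Z_2$ and $Z_0\sqcup Z_2$ cover each other. In one direction send $Z_1$ to $Z_0$. In the other use the inclusion together with the map that sends $Z_2$ onto $Z_1$. Hence
\[
\varphi(Z_0\sqcup Z_1)=\varphi(Z_0\sqcup Z_1\sqcup Z_0)=\varphi(Z_0\sqcup Z_1\sqcup Z_2)
=\varphi(Z_0\sqcup Z_2)=\varphi(Z_0\sqcup Z_0)=\varphi(Z_0).
\]
In the same way $\varphi(Z_1\sqcup Z_2)=\varphi(Z_1)$. Finally, $Z_0\sqcup Z_1\equiv_q Z_1\sqcup Z_2$.
\end{proof}

\section{Patterns and Their Realizations}\label{sec:patterns}

We now study structures glued together freely from finite pieces. The notions are adapted from Otto's free acyclic covers and amalgamation patterns~\cite{Otto12,Otto17}.

\begin{definition}
Let $L\supseteq\tau$ be a countable relational signature. A \emph{tile} is a finite $L$-structure with a family of subsets, its \emph{ports}, which contains $\emptyset$ and is closed under subsets. Non-empty ports are recorded in $L$ by relations that hold of their enumerations. A \emph{pattern} is a non-empty set of tiles of bounded size that agree on the nullary symbols. It is \emph{finite} if $L$ is finite.
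\end{definition}

Subsets always carry the induced structure. Let $X$ be an $L$-structure with a non-empty family of subsets called \emph{bags}. Let $\Gamma$ be the graph in which two distinct points are adjacent if they share a bag.

\begin{definition}
For $N\geq1$, we call $X$ an \emph{$N$-realization} of a pattern $\Pat$ if:
\begin{enumerate}
\item[(R1)] every bag is isomorphic to a tile, and every point and every tuple in a relation lies in a bag;
\item[(R2)] any two distinct bags intersect in a port;
\item[(R3)] every finite clique of $\Gamma$ lies in a bag, and $\Gamma$ has no chordless cycle of length between $4$ and $N$;
\item[(R4)] every isomorphism from a port of a tile $C$ onto a port $t$ of $X$ extends to isomorphisms from $C$ onto bags $\beta_1,\dots,\beta_N$ such that, for $i\neq j$, no path of length at most $N$ in $\Gamma-t$ joins $\beta_i\setminus t$ to $\beta_j\setminus t$.
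\end{enumerate}
For an \emph{$\infty$-realization} we drop the bounds on lengths, and require any finite number of bags in (R4).
\end{definition}

If the port is all of $C$, then (R4) just says that $t$ is a bag. Taking $t=\emptyset$ shows that every tile occurs as a bag.

A finite pattern has a \emph{free realization} $T(\Pat)$. Start with a copy of a tile. For each copy already built, each port $t$ of it, each tile $C$, and each isomorphism from a port of $C$ onto $t$, glue on infinitely many new copies of $C$ along that isomorphism. The copies are the nodes of a rooted tree, and their universes are the bags. Gluing graphs along a clique creates no new cliques or chordless cycles, so $T(\Pat)$ is an $\infty$-realization.

We shall use the following fact twice.
\begin{quote}
$(\ast)$ In a graph without chordless cycles of length between $4$ and $m+2$, a vertex outside an induced path of length $m$ that is adjacent to both ends is adjacent to every vertex of the path.
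\end{quote}

\subsection{Uniqueness}

\begin{lemma}\label{lem:unique}
Any two $\infty$-realizations $X$ and $X'$ of a pattern are elementarily equivalent.
\end{lemma}
\begin{proof}
For a set $K$ of points, let $\partial K$ be the set of its neighbours outside $K$. Call a finite set $F$ \emph{closed} if, for each component $K$ of $\Gamma-F$, the set $\partial K$ is empty or lies in a bag contained in $F$. We show that the isomorphisms between closed sets form a back-and-forth system. The empty function is one of them. Let $f:F\to F'$ be another, let $x\notin F$, let $K$ be the component of $x$ in $\Gamma-F$, and put $t=\partial K$. Then $t$ is a clique.

\emph{Finding a bag.} Choose $y\in K$ with as many neighbours in $t$ as possible. Suppose that $z\in t$ is not one of them. Take a shortest path in $K$ from $y$ to a neighbour $y'$ of $z$, and append $z$. This path is induced. By $(\ast)$ every neighbour of $y$ in $t$ is adjacent to $y'$, contrary to the choice of $y$. So $t\cup\{y\}$ is a clique, and lies in a bag $\beta$. We have $\beta\cap F=t$ and $\beta\setminus t\subseteq K$. By (R2) and closedness, $t$ is a port. The set $F\cup\beta$ is closed, because the components of $K\setminus\beta$ have their boundaries in $\beta$ and the other components are unchanged.

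\emph{Extending $f$.} By (R4), the restriction of $f$ to $t$ extends to an isomorphism from $\beta$ onto a bag $\beta'$ such that the component of $\Gamma'-f(t)$ containing $\beta'\setminus f(t)$ avoids the finite set $F'$. This is also a component of $\Gamma'-F'$, so $F'\cup\beta'$ is closed. No edge joins $\beta\setminus t$ to $F\setminus t$, and the same holds in $X'$. Thus $f$ extends to an isomorphism $F\cup\beta\to F'\cup\beta'$.

\emph{Reaching $x$.} Suppose that repeating this step never puts $x$ in the domain. We get closed sets $F_0\subsetneq F_1\subsetneq\cdots$, components $K_0\supsetneq K_1\supsetneq\cdots$ containing $x$, and boundaries $t_i=\partial K_i$. A point of $F_i\setminus t_i$ lies in no later $t_j$. Hence a point that lies in infinitely many $t_j$ lies in all but finitely many. The set $u$ of these points is finite, since bags have bounded size. Take any $i$ with $u\subseteq t_i$, and suppose $v\in t_i\setminus u$. There is a path from $v$ to $x$ whose other vertices lie in $K_i$, so it avoids $u$. It meets every $t_j$ with $j\geq i$, so one of its vertices belongs to $u$, a contradiction. Therefore $t_i=u$ for all large $i$. But then $K_i$ is the component of $x$ in $\Gamma-u$ for all large $i$, which is again a contradiction.
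\end{proof}

\begin{corollary}\label{cor:unique}
For every finite pattern $\Pat$ there is an $N$ such that every $N$-realization $X$ of $\Pat$, finite or not, satisfies $X\equiv_q T(\Pat)$.
\end{corollary}
\begin{proof}
Otherwise choose a counterexample for each $N$, and record its bags by relations. A non-principal ultraproduct is an $\infty$-realization that differs from $T(\Pat)$ on a sentence of rank at most $q$.
\end{proof}

\subsection{Finite Realizations}

\begin{lemma}\label{lem:finite}
Every finite pattern has a finite $N$-realization for every $N$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:herwig} to the disjoint union of the tiles, one of each isomorphism type, to obtain $V$. Let $\mathcal S$ and $\mathcal T$ be the sets of images of tiles and of ports under automorphisms of $V$. A subset of a member of $\mathcal S$ is a port exactly when it belongs to $\mathcal T$. Moreover,
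\begin{quote}
$(\dagger)$ every isomorphism from a port of a tile $C$ onto a member of $\mathcal T$ extends to an isomorphism from $C$ onto a member of $\mathcal S$.
\end{quote}

Let $\Omega$ be the set of pairs $(s,f)$ with $s\in\mathcal S$ and $f:\mathcal T\to\{0,\dots,N\}$. Let $E$ consist of the transpositions $e$ of two pairs $(s,f)$ and $(s',f')$ such that $f$ and $f'$ differ at exactly one argument $t_e$, and $t_e\subseteq s\cap s'$. Take $G$ from Theorem~\ref{thm:otto} with parameter $N+2$. Fix an element of $\Omega$, and write $(s_g,f_g)$ for its image under $g\in G$. For $u\subseteq V$ put
\[
G_u=G[\{e\in E\mid u\subseteq t_e\}],
\]
and write $G_v$ for $G_{\{v\}}$. By (G1), $G_u=\bigcap_{v\in u}G_v$ for non-empty $u$.

The bags of $X$ are the sets
\[
\beta_g=\{(v,gG_v)\mid v\in s_g\}\qquad(g\in G),
\]
and its points are their members. Call $v$ the \emph{label} of $(v,gG_v)$. A tuple belongs to a relation if it lies in a bag and its tuple of labels belongs to that relation in $V$. This gives (R1).

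If $v\in t_e$, then $v\in s_g$ if and only if $v\in s_{ge}$. Consequently a point $(v,c)$ lies in $\beta_g$ if and only if $g\in c$. So points share a bag exactly when their cosets have a common element.

\emph{(R2).} Suppose $g\neq g'$ and $\beta_g\cap\beta_{g'}$ has the non-empty set of labels $u$. Then $g^{-1}g'\in G_u$. So $G_u$ has a generator $e$, and $u\subseteq t_e$ belongs to $\mathcal T$.

\emph{(R3).} By (G2) there is no chordless cycle of length between $4$ and $N+2$, and any three pairwise intersecting cosets have a common element. By (G1) a non-empty intersection of cosets is a coset. By induction, any pairwise intersecting family of cosets has a common element.

\emph{(R4).} Let $\hat t\subseteq\beta_g$ be a port with set of labels $t$, and let an isomorphism from a port of $C$ onto $\hat t$ be given. Compose it with the labelling, and extend it by $(\dagger)$ to an isomorphism from $C$ onto some $s\in\mathcal S$. For each of the $N$ values $j\neq f_g(t)$, let $e_j\in E$ transpose $(s_g,f_g)$ and $(s,f_g[t\mapsto j])$. The bags $\beta_{ge_j}$ contain $\hat t$ and provide the required extensions.

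Suppose that, for some $i\neq j$, a path of length at most $N$ in $\Gamma-\hat t$ joins $\beta_{ge_i}$ to $\beta_{ge_j}$. Take a shortest one. By $(\ast)$ all its vertices are adjacent to all of $\hat t$, so each of its edges lies in a bag together with $\hat t$. This gives a sequence $ge_i=g_0,g_1,\dots,g_m=ge_j$ such that consecutive bags $\beta_{g_l},\beta_{g_{l+1}}$ share $\hat t$ and a further point. Thus $g_l^{-1}g_{l+1}\in G_u$ for some $u\supsetneq t$. No generator of such a $G_u$ changes the value at $t$. Hence $i=f_{ge_i}(t)=f_{ge_j}(t)=j$, a contradiction.
\end{proof}

An \emph{approximant} of a finite pattern $\Pat$ is a finite $1$-realization $X$ with $X\equiv_q T(\Pat)$. Approximants exist by Corollary~\ref{cor:unique} and Lemma~\ref{lem:finite}. We also need approximants that map onto a given structure.

\begin{definition}
A pattern $\Pat$ \emph{covers} a finite structure $Y$ if there is a non-empty set $H$ of maps from tiles to $Y$ such that:
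\begin{enumerate}
\item[(H1)] every atom of $Y$ is hit by a member of $H$;
\item[(H2)] if $h:C\to Y$ is in $H$, and $e$ is an isomorphism from a port of a tile $C'$ onto a port of $C$, then $h\circ e$ extends to a map $C'\to Y$ in $H$.
\end{enumerate}
Here, as always, maps refer to the $\tau$-reducts.
\end{definition}

\begin{lemma}\label{lem:lift}
If a finite pattern $\Pat$ covers $Y$, then $\Pat$ has an approximant $X$ with $X\onto Y$.
\end{lemma}
\begin{proof}
For each $h:C\to Y$ in $H$, expand $C$ by unary relations recording the values of $h$. These expansions form a finite pattern. Let $X$ be a finite $N$-realization of it. The unary relations define a map $X\to Y$. It hits every atom by (H1), because every expanded tile occurs as a bag. Now forget the unary relations. By (H2), any isomorphism from a port of a tile of $\Pat$ onto a port of $X$ respects them for a suitable expansion of that tile. So (R4) holds for $\Pat$, and $X$ is an $N$-realization of $\Pat$. Choose $N$ by Corollary~\ref{cor:unique}.
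\end{proof}

\section{Reduction to Bounded Width}\label{sec:width}

Put $k=w(q+2)$. If $M^+$ is an expansion of a $\tau$-structure, let $\Unr(M^+)$ be the pattern whose tiles are the substructures of $M^+$ with at most $k$ points, with all subsets as ports. In its realizations the bags are exactly the ports. An expansion is \emph{named} if its signature is finite and every point is the only member of some unary relation. For a named expansion $A^+$ of $A$, the structure $T(\Unr(A^+))$ is an unravelling of $A$ of width $k$. This section proves that $\varphi$ cannot tell the two apart.

\begin{proposition}\label{prop:width}
If $A^+$ is a named expansion of a finite $\tau$-structure $A$, then $\varphi(A)=\varphi(T(\Unr(A^+)))$.
\end{proposition}

This is trivial if $A$ has no points, so fix a non-empty $A$. Let $\Delta$ consist of the subsets of $A$ that have at most one point or are contained in a tuple of some relation. They have size at most $w$.

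\begin{definition}
A \emph{complex} is a finite set $C$ with a labelling $\lambda:C\to A$ and a family of \emph{faces}. The family contains $\emptyset$ and all singletons and is closed under subsets, and $\lambda$ sends each face injectively onto a member of $\Delta$. The complex is \emph{full} if every member of $\Delta$ arises in this way. A \emph{morphism} of complexes preserves labels and sends faces to faces.
\end{definition}

We regard a complex as a tile. Its ports are the faces, and unary relations record the labels. A tuple belongs to a $\tau$-relation if its entries form a face and its tuple of labels belongs to that relation in $A$. The isomorphisms between ports are then exactly the label-preserving bijections between faces. The structure $A$ is itself a full complex, with faces $\Delta$ and the identity labelling. Write $T(C)$ for $T(\{C\})$, and put
\[
\Phi(C)=\varphi(T(C)).
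\]

\begin{lemma}\label{lem:complexes}
We have $\Phi(A)=\varphi(A)$. If $C$ and $D$ are full complexes with morphisms in both directions, then $\Phi(C)=\Phi(D)$.
\end{lemma}
\begin{proof}
An approximant of $\{A\}$ is a union of copies of $A$, and its labelling maps it onto $A$. So the two instances cover each other, which proves the first claim.

Let $f:C\to D$ be a morphism and $Z$ an approximant of $\{D\}$. We show that $\{C\}$ covers $Z$, by the maps $\iota\circ f$ where $\iota$ is an isomorphism from $D$ onto a bag. If a face $u$ of $C$ and a port $t$ of $Z$ have the same labels, then (R4), applied to $f(u)$, gives an $\iota$ with $\iota(f(u))=t$. This proves (H2). It also proves (H1), since $C$ is full and the points of an atom of $Z$ form a port.

By symmetry $\{D\}$ covers every approximant of $\{C\}$. Lemma~\ref{lem:lift} now gives $Z_3\onto Z_2\onto Z_1\onto Z_0$, where $Z_0,Z_2$ are approximants of $\{D\}$ and $Z_1,Z_3$ are approximants of $\{C\}$. Apply Lemma~\ref{lem:alternation}.
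\end{proof}

The next lemma is a composition argument. It relies on the fact that bags, however large, overlap in at most $w$ points.

\begin{lemma}\label{lem:composition}
If $C$ and $D$ are complexes with $C\equiv_{w(q+1)}D$, then $\Phi(C)=\Phi(D)$.
\end{lemma}
\begin{proof}
We give a strategy for Duplicator in the $q$-round Ehrenfeucht--Fra\"iss\'e game on $T(C)$ and $T(D)$. She maintains an isomorphism between finite rooted subtrees of the two construction trees, initially matching the roots. At each matched pair of nodes she maintains a \emph{local} play on $(C,D)$ that follows a winning strategy for $w(q+1)$ rounds. The ports along which matched nodes are glued belong to the local plays at both ends, and these plays agree on them.

Suppose Spoiler chooses $x$ in $T(C)$; the other case is symmetric. Duplicator follows the tree from the matched part to the node where $x$ was created. Suppose the next, unmatched, node is glued along its face $u$ to a face $t$ of the current node. She plays $t$ in the current local game, obtaining a face $t'$. She starts a new local game by playing $u$, obtaining a face $u'$. All four faces have the same labels. So the partner of the current node has an unmatched child glued along $u'$ to $t'$, and she matches the next node with it. On reaching the node of $x$, she plays $x$ there and uses the reply.

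A local game receives at most $2w$ moves in the round in which it starts, and at most $w$ in each later round. So none exceeds $w(q+1)$ moves.

A point common to two matched bags lies in all the gluing ports between them. Hence the local plays combine to a bijection, which respects membership in matched bags. If a tuple of played points lies in any bag, it lies in the nearest matched ancestor of that bag, and so in the local play there. Thus the bijection preserves and reflects all relations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
\emph{Step 1: a class closed under homomorphisms.}
Fix an enumeration $(u_1,\dots,u_m)$ of each non-empty $u\in\Delta$, and let $\rho$ be the signature with an $m$-ary symbol $S_u$ for each such $u$. A complex $C$ gives a $\rho$-structure $D_C$ on the same set, in which $S_u$ holds of the enumerations of faces with labels $(u_1,\dots,u_m)$. Conversely, a finite $\rho$-structure $D$ gives a complex $D^\sharp$ on $D\times A$, labelled by the second coordinate. Its faces are the sets with at most one point and the subsets of the sets
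\[
\{(d_1,u_1),\dots,(d_m,u_m)\}\qquad\text{with }(d_1,\dots,d_m)\in S_u .
\]
Three properties follow from these definitions.
\begin{enumerate}
\item[(a)] A homomorphism $D\to D'$ induces a morphism $D^\sharp\to D'^\sharp$.
\item[(b)] If $D\equiv_k D'$, then $D^\sharp\equiv_{w(q+1)}D'^\sharp$. One plays on first coordinates and copies second coordinates. The remaining $w$ rounds suffice to test whether a set is a face.
\item[(c)] If $C$ is full, there are morphisms in both directions between $C$ and $D_C^\sharp$. Indeed, $D_C^\sharp$ consists of a copy of $C$ and isolated points.
\end{enumerate}
Let $\mathcal K$ be the class of non-empty finite $\rho$-structures $D$ such that
\[
\Phi(D^\sharp\sqcup F)=\varphi(A)\quad\text{for every full complex }F.
\]
It contains $D_A$, by (c) and Lemma~\ref{lem:complexes}, since every complex has a morphism to $A$. By (b) and Lemma~\ref{lem:composition} it is closed under $\equiv_k$, so it is defined by a sentence of rank $k$.

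It is also closed under homomorphisms. If $D\in\mathcal K$, $D\to D'$ and $F$ is full, then (a) and Lemma~\ref{lem:complexes} give
\[
\Phi(D'^\sharp\sqcup F)=\Phi\bigl(D^\sharp\sqcup(D'^\sharp\sqcup F)\bigr)=\varphi(A).
\]
By Theorem~\ref{thm:rossman}, $\mathcal K$ is defined by an existential positive sentence of rank at most $k$.

\emph{Step 2: a finite unravelling belongs to the class.}
Choose $N$ for $\Unr(A^+)$ by Corollary~\ref{cor:unique}, and let $Z$ be a finite $N$-realization. The names define a labelling $Z\to A$ that is injective on bags. Take as faces the bags whose sets of labels belong to $\Delta$. Since $k\geq w$, this makes $Z$ a full complex without changing its $\tau$-relations.

Every existential positive sentence of rank at most $k$ true in $D_A$ is true in $D_Z$. Indeed, as up to $k$ points of $A$ are chosen one by one, (R4) lets us lift them one by one so that the lifts form a bag. Such a lifting preserves the relations $S_u$. Hence $D_Z\in\mathcal K$, and (c) gives
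\[
\Phi(Z)=\Phi(D_Z^\sharp\sqcup Z)=\varphi(A).
\]

\emph{Step 3: identifying $T(Z)$.}
Give each copy of $Z$ inside $T(Z)$ its original relations and bags. This is consistent, because copies are glued along label-preserving bijections between original bags, and it leaves the $\tau$-relations unchanged. The result is an $N$-realization of $\Unr(A^+)$. Conditions (R1) and (R2) are clear. Gluing along cliques preserves (R3). It also preserves (R4): a path that leaves a copy of $Z$ must return through the same clique, so it can be shortened to a path within that copy on a subset of its vertices. By the choice of $N$, we get $\Phi(Z)=\varphi(T(\Unr(A^+)))$.
\end{proof}

\section{Preservation under Covers}\label{sec:preservation}

We have no control over $\varphi$ on infinite structures. We shall replace it by a sentence $\widehat\varphi$ that agrees with it on finite structures and to which the classical compactness argument applies.

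\subsection{Unravelling Arbitrary Structures}

Enumerate the $\tau$-formulas $\theta_1,\theta_2,\dots$, each with a list of at most $k$ variables that includes its free variables. For a $\tau$-structure $M$, let $M^\circ$ be its expansion by a relation $P_\theta$ for each of them, interpreted by $\theta$. A \emph{$d$-expansion} of $M$ is any expansion with a finite signature that includes the relations $P_{\theta_1},\dots,P_{\theta_d}$ of $M^\circ$.

\begin{lemma}\label{lem:hat}
From a $\tau$-sentence $\chi$ one can compute a $\tau$-sentence $\widehat\chi$ and a number $d$ such that
\[
\chi(T(\Unr(M^+)))=\widehat\chi(M)
\]
for every $\tau$-structure $M$ and every $d$-expansion $M^+$ of it.
\end{lemma}
\begin{proof}
Consider pairs $(M,X)$, where $M$ is a $\tau$-structure and $X$ has the signature of $\Unr(M^\circ)$. The bags of $X$ are its ports, including $\emptyset$. Let $\Theta$ be the recursive first-order theory of such pairs that says:
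\begin{enumerate}
\item[(a)] every point of $X$ and every tuple in a relation of $X$ lies in a bag, and (R3) holds for every $N$;
\item[(b)] for each finite part of the signature, every bag is isomorphic in that part to a tile of $\Unr(M^\circ)$;
\item[(c)] for each $N$ and each listed formula $\theta(\y,\tup z)$ that has as conjuncts the inequalities between all its variables: if $\y$ enumerates a bag and $P_{\exists\tup z\theta}(\y)$ holds, then there are tuples $\tup z_1,\dots,\tup z_N$ with $P_\theta(\y,\tup z_i)$, no two of them joined by a path of length at most $N$ in $\Gamma-\y$.
\end{enumerate}
A finite subset of $\Theta$ holds in $(M,T(\Unr(M^+)))$ for every $M$ and every $d$-expansion, as soon as $d$ is large enough to include the symbols it mentions. For (c), a bag satisfying $P_{\exists\tup z\theta}$ is isomorphic to a subset of $M^+$ that extends to a tile satisfying $\theta$, and (R4) applies.

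Conversely, let $(M,X)$ be an $\omega$-saturated model of $\Theta$. We claim that $X$ is an $\infty$-realization of $\Unr(M^\circ)$. By (b) and saturation, each bag is isomorphic to a tile. So (R1)--(R3) hold. For (R4), let $\tup b\tup c$ enumerate a tile, and let $\tup b\mapsto\tup t$ be an isomorphism onto a port of $X$. For every formula $\theta$ true of $\tup b\tup c$ in $M$, we have $P_{\exists\tup z\theta}(\tup t)$. By (b), the relations $P_\theta$ respect conjunction on bags. So (c) and saturation give any finite number of tuples $\tup z_i$, no two joined by a path in $\Gamma-\tup t$, such that $P_\theta(\tup t,\tup z_i)$ holds for all these $\theta$. By (a) and (b), each $\tup b\tup c\mapsto\tup t\tup z_i$ is an isomorphism onto a bag. This proves the claim.

Now let $(M,X)$ and $(M',X')$ be models of $\Theta$ with $M$ and $M'$ elementarily equivalent. Pass to $\omega$-saturated elementary extensions. Then $M$ and $M'$ realize the same types, so $\Unr(M^\circ)$ and $\Unr(M'^\circ)$ have the same tiles up to isomorphism. Lemma~\ref{lem:unique} gives $\chi(X)=\chi(X')$.

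Thus, among models of $\Theta$, the theory of $M$ determines $\chi(X)$. By compactness there is a sentence $\widehat\chi$ such that $\Theta$ entails $\chi(X)=\widehat\chi(M)$. We find one by enumerating proofs, and choose $d$ for the finitely many axioms that the proof uses.
\end{proof}

A finite structure has named $d$-expansions for every $d$. Proposition~\ref{prop:width} therefore gives
\begin{equation}\label{eq:agree}
\widehat\varphi(A)=\varphi(A)\qquad\text{for every finite $\tau$-structure }A.
\end{equation}

\begin{lemma}\label{lem:transfer}
Let $M_r\onto\dots\onto M_0$ be arbitrary $\tau$-structures. There are finite structures $Z_r\onto\dots\onto Z_0$ such that $\chi(Z_j)=\widehat\chi(M_j)$ for all $j$ and all $\tau$-sentences $\chi$ of rank at most $q$.
\end{lemma}
\begin{proof}
There are finitely many such $\chi$ up to equivalence, so one $d$ serves for all of them in Lemma~\ref{lem:hat}. We choose $d$-expansions $M_j^+$ and approximants $Z_j$ of $\Unr(M_j^+)$ by induction, beginning arbitrarily with $j=0$.

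Let $h$ witness $M_j\onto M_{j-1}$. Choose $M_j^+$ with additional relations that record, for each tuple of at most $k$ points, which entries $h$ sends to which distinguished elements, and the quantifier-free type in $M_{j-1}^+$ of the images of the other entries. Finitely many relations suffice. By Lemma~\ref{lem:lift}, it remains to show that $\Unr(M_j^+)$ covers $Z_{j-1}$.

For a tile $C\subseteq M_j^+$, let $h[C]$ be the set of non-distinguished elements of $h(C)$. It is a tile of $\Unr(M_{j-1}^+)$. Let $H$ consist of the maps $\iota\circ h:C\to Z_{j-1}$, where $\iota$ is an isomorphism from $h[C]$ onto a bag, extended to the distinguished elements. This set is non-empty by (R4).

For (H1), the points of an atom of $Z_{j-1}$ form a bag $\iota(u)$, for some tile $u$ and isomorphism $\iota$. The corresponding atom of $M_{j-1}$ is the $h$-image of an atom of $M_j$. The set $C$ of points of the latter is a tile with $h[C]=u$, so $\iota\circ h$ hits the given atom.

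For (H2), take $\iota\circ h:C\to Z_{j-1}$ in $H$ and an isomorphism $e$ from $t'\subseteq C'$ onto $t\subseteq C$. Because $e$ respects the additional relations, it induces an isomorphism $\bar e:h[t']\to h[t]$ with $\bar e\circ h=h\circ e$, where $\bar e$ fixes the distinguished elements. By (R4), $\iota\circ\bar e$ extends to an isomorphism $\iota'$ from $h[C']$ onto a bag. Then $\iota'\circ h$ is the required extension.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\geq1$ bound the quantifier rank of $\widehat\varphi$. One can compute a $\tau$-sentence $\delta$ which says of $M$ that every point is active and that $\widehat\varphi(M^m)=\widehat\varphi(M)$. By~\eqref{eq:agree}, $\delta$ holds in every finite structure whose points are all active. Since $M^\omega\equiv_m M^m$, every model of $\delta$ satisfies $\widehat\varphi(M^\omega)=\widehat\varphi(M)$.

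Let $A$ and $B$ be arbitrary models of $\delta$ such that every basic formula true in $A$ is true in $B$. Without changing their theories, we may assume that the pair $(A,B)$ is countable and recursively saturated. We claim that $A^\omega\onto B^\omega$.

Call a pair of tuples $(\tup c,\tup d)$ from $A^\flat$ and $B^\flat$ \emph{good} if every existential positive formula true of $\tup c$ and the distinguished elements of $A^\flat$ is true of $\tup d$ and those of $B^\flat$. The pair of empty tuples is good. By recursive saturation, and closure of existential positive formulas under $\wedge$ and $\exists$, a good pair can be extended by any element of $A^\flat$. Hence every good pair extends to a map $A\to B$.

For each atom $R(\tup d)$ of $B$ there is an atom $R(\tup c)$ of $A$ with $(\tup c,\tup d)$ good. Otherwise recursive saturation gives finitely many existential positive formulas $\eta_i(\x,\y)$, all false of $\tup d$, such that $A$ satisfies
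\[
\forall\y\,\Bigl(R(\y)\to\bigvee_i\eta_i(\x,\y)\Bigr).
\]
This basic formula would be false in $B$. So a non-empty countable set of maps $A\to B$ hits all atoms of $B$. Thus $A^\omega\onto B$, and the claim follows.

(1) Suppose that $\varphi$ is preserved under covers. Lemma~\ref{lem:transfer} gives finite $Z_1\onto Z_0$ with
\[
\varphi(Z_1)=\widehat\varphi(A^\omega)=\widehat\varphi(A),\qquad
\varphi(Z_0)=\widehat\varphi(B^\omega)=\widehat\varphi(B).
\]
So $A\models\widehat\varphi$ implies $B\models\widehat\varphi$. By compactness (as in \cite[Lemma 3.2.1]{CK}), $\widehat\varphi$ is equivalent on models of $\delta$ to a positive Boolean combination $\psi$ of basic formulas.

(2) Suppose that $\varphi$ is cover-invariant and that $A$ and $B$ satisfy the same basic formulas. The claim gives $B^\omega\onto A^\omega\onto B^\omega\onto A^\omega$. Lemma~\ref{lem:transfer} turns this into a finite chain $Z_3\onto Z_2\onto Z_1\onto Z_0$ whose $\tau$-reducts satisfy $Z_0\equiv_q Z_2$ and $Z_1\equiv_q Z_3$. Lemma~\ref{lem:alternation} gives $\widehat\varphi(A)=\widehat\varphi(B)$. By compactness, $\widehat\varphi$ is equivalent on models of $\delta$ to a Boolean combination $\psi$ of basic formulas.

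In both cases $\psi$ is equivalent to $\varphi$ on finite pointed instances, by~\eqref{eq:agree}. To compute it, search for a $\psi$ of the required form together with a proof of $\delta\to(\widehat\varphi\leftrightarrow\psi)$.
\end{proof}

\section{Queries in PCWA and OCWA*}\label{sec:applications}

\subsection{Na\"ive Evaluation}

Let $\Cov$ be the class of queries $Q(\x)$ built by $\wedge$ and $\vee$ from basic formulas and inequalities $x_i\neq x_j$ between answer variables. The inequalities are harmless because answers consist of constants. Below, $\mathrm{act}(\x)$ is the formula saying that all of $\x$ are active.

\begin{theorem}\label{thm:naive}
For a constant-free first-order query $Q$ the following are equivalent:
\begin{enumerate}
\item na\"ive evaluation works for $Q$ under OCWA*, on all annotated instances;
\item na\"ive evaluation works for $Q$ under PCWA;
\item $Q$ is equivalent to a query in $\Cov$.
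\end{enumerate}
When they hold, the query in (3) is computable from $Q$. For Boolean $Q$, one may replace $\Cov$ by $\GLS$.
\end{theorem}
\begin{proof}
(1)$\Rightarrow$(2) is immediate.

(3)$\Rightarrow$(1). If $\tup a$ is a na\"ive answer and $I\in\sem{A[\X]}$, then $(A,\tup a)$ covers $(I,\tup a)$, so $\tup a\in Q(I)$. Conversely, let $\tup a$ be a certain answer. Replace the nulls of $A$ by distinct constants that occur neither in $A$ nor in $\tup a$. The result belongs to $\sem{A[\X]}$ and is isomorphic to $A$, so $\tup a\in Q(A)$.

(2)$\Rightarrow$(3). Let $\varepsilon(\x)$ be a conjunction that specifies, for each $i,j$, whether $x_i=x_j$. Let $\varepsilon^+$ consist of its equalities, and put
\[
\varphi_\varepsilon=\varepsilon^+\wedge\bigl(\varepsilon\to(\mathrm{act}\wedge Q)\bigr).
\]
Suppose $(A,\tup a)$ satisfies $\varphi_\varepsilon$ and covers $(B,\tup b)$. Then $\tup b$ satisfies $\varepsilon^+$. If it satisfies $\varepsilon$, then so does $\tup a$, and $\tup a\in Q(A)$. Rename values so that $B$ is complete, $\tup a=\tup b$, and all other values of $A$ are nulls. Then $B\in\sem{A}$ and $\tup a$ is a na\"ive answer, so $\tup b\in Q(B)$. Thus $\varphi_\varepsilon$ is preserved under covers. Theorem~\ref{thm:main} computes an equivalent positive combination $\psi_\varepsilon$, and $Q$ is equivalent to $\bigvee_\varepsilon(\varepsilon\wedge\psi_\varepsilon)$.

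Finally, the sentences of $\Cov$ belong to $\GLS$, counting $\top$ and $\bot$ as atomic. Na\"ive evaluation works for that class under PCWA by~\cite{GLS}, with guards required to have distinct variables.
\end{proof}

\begin{example}\label{ex:division}
The relational division query $Q(x)=\forall y\,(P(y)\to S(x,y))$ is in $\Cov$, but is not equivalent to any query in $\GLS$. In the latter class all universally quantified subformulas are sentences. So on a fixed instance such a query agrees with an existential positive one, and its answers are closed under structure endomorphisms. Now take
\[
A=\{P(1),P(2),S(a,1),S(a,2),S(b,1)\}.
\]
The endomorphism $a\mapsto b$, $2\mapsto1$ sends $a\in Q(A)$ to $b\notin Q(A)$.
\end{example}

\subsection{Evaluation on Multicores}

\begin{theorem}\label{thm:multicore}
\begin{enumerate}
\item A constant-free first-order query has the same na\"ive answers on any two PCWA-equivalent instances if and only if it is equivalent to a Boolean combination of basic formulas. The combination is then computable.
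\item For a non-empty instance $A$ and a tuple $\tup a$ of its constants, a basic formula holds of $\tup a$ in $A$ if and only if it does so in every member of $\varpi(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If $A$ and $B$ are PCWA-equivalent, they have the same constants, and $(A,\tup a)$ and $(B,\tup a)$ cover each other for every tuple $\tup a$ of these. This gives one direction. Conversely, suppose $(A,\tup a)$ and $(B,\tup b)$ cover each other. Then $\tup a$ and $\tup b$ satisfy the same equalities. Rename them to one tuple of constants and all other values to nulls. The resulting instances are PCWA-equivalent. So if $Q$ has the stated property, $\mathrm{act}\wedge Q$ is cover-invariant, and Theorem~\ref{thm:main} applies.

(2) Each member is an image of $A$, so truth passes from $A$ to the members. For the converse, an existential positive formula passes from any member to $A$ along the inclusion. A guarded universal formula passes to $A$ because each atom of $A$ is a homomorphic image of an atom of some member.
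\end{proof}

So every query determined by the multicore can be answered from its members. One evaluates each basic formula on each member, intersects the results, and applies the Boolean connectives last.

\begin{remark}
The order of these operations matters. The evaluation theorem in \cite[Section 6.3]{FKT} intersects the answers of a whole query of $\GLS$, and this fails for disjunctions. The instance $\{R(x,x,y),R(x,x,x),R(v,z,z),R(v,v,v)\}$ of nulls has a multicore with two members, formed by its first two and its last two atoms. Both members satisfy
\[
\forall\y\,(R(y_1,y_2,y_3)\to y_1=y_2)\ \vee\ \forall\y\,(R(y_1,y_2,y_3)\to y_2=y_3),
\]
but the instance does not.
\end{remark}

\begin{corollary}
There is an algorithm that decides containment on finite instances for any two constant-free first-order queries with the property in Theorem~\ref{thm:multicore}(1). This includes all those for which na\"ive evaluation works under PCWA.
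\end{corollary}
\begin{proof}
Compute equivalent Boolean combinations $\psi_1$ and $\psi_2$. In $\mathrm{act}\wedge\psi_1\wedge\neg\psi_2$, treat the answer variables as constant symbols and relativize existential quantifiers to active values. The result can be written as a sentence of the guarded negation fragment, whose finite satisfiability is decidable~\cite{BCS,BBC}.
\end{proof}

\subsection{Boundedly Many Closed Nulls}

The last result shows that a closed null corresponds to one outer existential quantifier.

\begin{theorem}\label{thm:closed}
Let $\chi$ be a constant-free first-order sentence and let $n\geq0$. The following are equivalent:
\begin{enumerate}
\item the non-empty complete models of $\chi$ form a union of sets $\sem{A[\X]}$, where each $A$ is constant-free and has at most $n$ closed nulls;
\item on non-empty instances, $\chi$ is equivalent to $\exists x_1\dots\exists x_n\,\psi(\x)$ for a positive Boolean combination $\psi$ of basic formulas.
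\end{enumerate}
\end{theorem}
\begin{proof}
(2)$\Rightarrow$(1). Given a model $I$ with witnesses $\tup a$, turn all its values into nulls and close those in $\tup a$. The resulting annotated instance represents $I$. It represents only models of $\chi$, because $\psi$ is preserved under covers.

(1)$\Rightarrow$(2). For a pointed instance $(B,\tup b)$, let $B^j$ be the union of $j$ copies of $B$ that share only the values $\tup b$. Let $\psi_0$ be the property that $\chi$ holds in $B^j$ for all $j\geq1$. It is first-order: for each fixed $j$ this is expressible in $(B,\tup b)$, and the truth value is constant once $j$ exceeds the quantifier rank of $\chi$.

Each $\sem{A[\X]}$ with $A$ constant-free is closed under images of structure homomorphisms. So $\chi$ is preserved under taking such images. If $(B,\tup b)$ covers $(C,\tup c)$, then every $C^j$ is an image of some $B^{j'}$. Hence $\psi_0$ is preserved under covers, and Theorem~\ref{thm:main} gives an equivalent positive combination $\psi$.

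Taking $j=1$ shows that $\exists\x\,\psi$ implies $\chi$. Conversely, a non-empty model $I$ lies in one of the sets $\sem{A[\X]}$. Let $\tup b$ be the common image of $\X$ under the witnessing valuations, padded to length $n$ with values of $I$. Every $I^j$, with its values regarded as constants, lies in $\sem{A[\X]}$. So $\psi(\tup b)$ holds in $I$.
\end{proof}

\section{Discussion and Conclusion}

Homomorphic covers admit a preservation theorem on finite instances. For constant-free first-order queries, it determines the reach of na\"ive evaluation under PCWA and the information that the multicore makes available.

The closest results in method are Otto's characterizations, on finite structures, of the guarded fragment~\cite{Otto12} and of guarded negation of a given width~\cite{Otto13}. The latter also combines acyclic covers with Rossman's techniques. Both start from invariance under a bisimulation game of bounded width. Our hypothesis concerns homomorphisms of whole instances, so the width bound has to be derived, and preservation also requires the transfer of surjections to finite structures. The coset construction in Lemma~\ref{lem:finite} is a variant of Otto's reduced products~\cite{Otto12,Otto17}, and the use of Herwig's theorem to realize finitely many types follows Gr\"adel~\cite{Gradel}.

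The guarded basic sentences are linear tuple-generating dependencies with disjunction and equality allowed in the head. It is known that a finite set of tuple-generating dependencies preserved under unions is equivalent to a set of linear ones; see~\cite{ZZJ} and the references there. Theorem~\ref{thm:main} reaches a related normal form from an arbitrary first-order formula.

Two matters are not settled here. Our translation uses proof search, and we give no bound on the size or quantifier rank of its output. We also do not characterize na\"ive evaluation under CWA alone, where all nulls are closed. Queries correct for CWA need not be invariant under disjoint copies, so the gluing constructions above do not apply to them.

\end{document}
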